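# Stabilizing Typical Linear Systems with the Fewest Discounted Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discount annealing stabilizes an unknown linear system by solving a chain of discounted LQR problems, each started from the solution of the one before. We determine exactly how long this chain must be for a large Gaussian system with $d$ states, $\alpha d$ inputs and open-loop spectral radius $\sigma$. The answer is given by a scalar recursion and does not depend on $d$. One problem suffices when $(\sigma-1/\sigma)^2<2\alpha/(1-\sqrt\alpha)$. Above this threshold, every well-conditioned quadratic cost chosen in advance fails. For small $\alpha$, the shortest chain has length asymptotic to $2(1-1/\sigma)/\sqrt\alpha$. We also find the exact length when the costs may depend on the input matrix. In that case, annealing can be avoided for every $\sigma$ if and only if $\alpha\ge 1/2$.

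## 1 Introduction

Policy gradient methods solve the linear quadratic regulator (LQR) problem when they start from a controller of finite cost (Fazel et al., 2018). For an unstable system, such a controller has to be found first. Perdomo, Umenberger and Simchowitz (2021) find one by *discount annealing*. They choose a discount factor small enough that the zero controller has finite cost, optimize, raise the discount factor, and repeat.

They prove two facts about the number of stages. First, one stage may fail whatever the cost matrices are, which they call the impossibility of reward shaping. Second, $64\,\mathrm{tr}[P_\star]^4\log(1/\gamma_0)$ stages suffice, where $\mathrm{tr}[P_\star]$ is the optimal cost and $\gamma_0$ is the first discount factor.

The first fact uses a nearly uncontrollable system, constructed after the costs have been chosen. The bound in the second grows at least as the fourth power of the dimension. On an ordinary system, annealing might therefore be unnecessary, or it might need more stages as the system grows. This leads us to ask: *how many discounted problems does a typical system need, and can a better choice of costs reduce that number?*

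### 1.1 Contributions

We answer both questions for Gaussian systems with $d$ states, $\alpha d$ inputs and open-loop spectral radius $\sigma>1$, as $d\to\infty$.

**Theorem 1 (informal).** *There are explicit thresholds $1=\sigma_0<\sigma_1<\cdots$, depending only on $\alpha$, such that $n$ discounted problems are necessary and sufficient when $\sigma_{n-1}<\sigma<\sigma_n$. A fixed schedule with $Q=I$ and a small input penalty attains this number. No well-conditioned costs chosen in advance do better, even if the discount factors are selected with full knowledge of the system.*

The first threshold satisfies
$$(\sigma_1-\sigma_1^{-1})^2=\frac{2\alpha}{1-\sqrt\alpha}.$$
Above it, reward shaping fails on all but a vanishing fraction of systems. When inputs are scarce, the number of stages grows as the square root of the number of states per input. It grows at most doubly logarithmically in $\sigma$.

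Knowing where the actuators are does help, and we determine by how much.

**Theorem 2 (informal).** *If the costs may depend on the input matrix, one problem suffices for every $\sigma$ when $\alpha\ge1/2$. When $\alpha<1/2$, there is again an explicit sequence of finite thresholds, and the square-root law holds with the same constant.*

The proofs have two steps. We express the optimal closed-loop spectral radius, for general cost matrices and simultaneously for all discount factors, through two scalar equations. We then minimize that expression over the costs.

### 1.2 Related work

**Discount annealing.** Lamperski (2020) proved asymptotic guarantees for a policy iteration version. After the finite bound of Perdomo et al. (2021), Zhao, Fu and You (2024) gave an explicit discount update with improved complexity. Toso, Ye and Anderson (2025) anneal only on the unstable subspace, which in our model has dimension proportional to $d$. Nguyen-Le and Matni (2026) apply annealing to families of systems. The stage counts in these works are upper bounds that grow with the optimal cost, and hence with $d$. We know of no earlier exact count or matching lower bound.

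**Stability under discounting.** Postoyan et al. (2017) give conditions on the discount factor under which the optimal policy stabilizes. The stabilizing discount factors need not form an interval (de Brusse et al., 2025), so a lower bound must account for every admissible discount factor.

**Random matrices.** Vakili and Hassibi (2008) studied eigenvalue distributions of random Riccati recursions. We use the Gaussian comparison theorems of Bandeira, Boedihardjo and van Handel (2023). Our free-probability calculation uses a Fock-space factorization in the manner of Lehner (1999), and the stability matrix of a Dyson equation, as in Alt et al. (2019). See also Miyagawa (2026).

Collins et al. (2026) prove convergence of the spectral radius for polynomials in GUE matrices. Our closed loop is not such a polynomial, involves general deterministic matrices, and must be controlled uniformly in the discount. We bound its radius from below by a separate anti-concentration argument. Like Bordenave, Chafaï and García-Zelada (2022), we work with a characteristic polynomial outside the spectrum.

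### 1.3 Background on discounted LQR and random systems

For the system $x_{t+1}=Ax_t+Bu_t$ with $u_t=Kx_t$ and $\mathbb E\,x_0x_0^\top=I$, the problem $(\gamma,Q,R)$ is to minimize
$$J(K)=\mathbb E\sum_{t\ge0}\gamma^t\left(x_t^\top Qx_t+u_t^\top Ru_t\right),\qquad Q,R\succ0.$$
The cost is finite exactly when $\gamma\rho(A+BK)^2<1$, where $\rho$ denotes the spectral radius. We call $(Q,R)$ *$L$-bounded* if all their eigenvalues lie in $[1/L,L]$. The constant $L$ is arbitrary but does not grow with $d$.

**Definition 1.1.** Problems $(\gamma_j,Q_j,R_j)$, $1\le j\le n$, with optimal gains $K_j$, form an *annealing sequence* if
$$\gamma_j\,\rho(A+BK_{j-1})^2<1\quad\text{for all }j,\qquad K_0=0.$$
The sequence is *successful* if $\rho(A+BK_n)<1$.

The condition says that policy gradients can start each problem from the previous solution. Every run of discount annealing with exact inner solves is such a sequence.

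Throughout, $A=\sigma X$ with $\sigma>1$. The matrices $X\in\mathbb R^{d\times d}$ and $B\in\mathbb R^{d\times d_u}$ have independent $\mathcal N(0,1/d)$ entries, and $d_u/d\to\alpha\in(0,1)$. We write $\beta=1-\alpha$ and $\langle M\rangle=d^{-1}\mathrm{tr}\,M$. The abbreviation "whp" means with probability tending to one.

It is classical that $\rho(A)\to\sigma$ in probability (Bai and Yin, 1986; Bai, 1997), and that the singular values of $B$ lie between two positive constants whp. For any fixed $B\neq0$, the pair $(A,B)$ is almost surely controllable.

## 2 Stabilizing with Costs Chosen in Advance

We first describe the effect of one discounted problem. Set
$$r=\frac1{\sigma\sqrt\gamma},\qquad G=\sigma^{-2}BR^{-1}B^\top .$$
A gain has finite cost exactly when $\rho(A+BK)/\sigma<r$. Suppose that
$$L^{-1}I\preceq Q\preceq LI,\qquad \|G\|\le L,\qquad \langle G\rangle\ge 1/L. \tag{2.1}$$
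For bounded costs and Gaussian $B$, this holds whp after enlarging $L$.

Given scalars $p,q>0$, define
$$U=G+qI,\qquad V=Q+pI,\qquad W=(UV+r^2I)^{-1},$$
$$M_1=VW=(U+r^2V^{-1})^{-1},\qquad M_2=WU=(V+r^2U^{-1})^{-1}.$$
Take any positive solution of
$$p=\langle M_1\rangle,\qquad q=\langle M_2\rangle. \tag{2.2}$$
Put $m_0=\langle W^\top W\rangle$, $m_1=\langle M_1^2\rangle$ and $m_2=\langle M_2^2\rangle$. Define $\kappa>0$ and $\hat\rho=\hat\rho(r)\ge0$ by
$$\kappa^2=\frac{(1-r^2m_0)^2-m_1m_2}{m_0},\qquad \hat\rho^2+\kappa\hat\rho=r^2. \tag{2.3}$$
Lemma A.1 shows that these quantities exist.

**Proposition 2.1 (Closed-Loop Radius).** *Let $B,Q,R$ be deterministic and satisfy (2.1), and let $K_\gamma$ be the optimal gain. For each $\varepsilon>0$, with probability at least $1-C(L,\varepsilon)d^{-9}$,*
$$\left|\rho(A+BK_\gamma)/\sigma-\hat\rho(r)\right|\le\varepsilon\qquad\text{for all }r\in[1/L,L].$$

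The following map gives the best that one problem can achieve.

**Definition 2.2.** For $r>0$, let $f$ and then $T=T_\alpha(r)$ be the positive roots of
$$(f-\alpha)^2+(1-r^2)f=\alpha,\qquad T^2+T\sqrt{\alpha+f^2/\beta}=r^2. \tag{2.4}$$
Set $r_0=1$, $r_n=T_\alpha(r_{n-1})$ and $\sigma_n=1/r_n$.

**Proposition 2.3 (Best Single Stage).** *Fix $L$ and $\varepsilon>0$.*

a) *The map $T_\alpha$ is continuous and increasing, and $T_\alpha(r)<\min\{r,\sqrt\beta\}$.*

b) *For deterministic $L$-bounded costs, whp $\hat\rho(r)\ge T_\alpha(r)-\varepsilon$ for all $r\in[1/L,L]$.*

c) *For $Q=I$ and $R=\theta I$, with $\theta>0$ fixed and sufficiently small, whp $\hat\rho(r)\le T_\alpha(r)+\varepsilon$ for all $r\in[1/L,L]$.*

This suggests a schedule that requires no search over discount factors.

> **Shortest Annealing Schedule**
>
> **Initialize:** small $\delta,\theta>0$, $\;K_0=0$, $\;s_1=1+\delta$.
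>
> **For** $j=1,\dots,n$:
> 1. Set $\gamma_j=(\sigma s_j)^{-2}$.
> 2. Solve $(\gamma_j,I,\theta I)$ starting from $K_{j-1}$, and call the result $K_j$.
> 3. Set $s_{j+1}=T_\alpha(s_j)+\delta$.

**Theorem 1 (Costs Chosen in Advance).** *Let $\sigma_{n-1}<\sigma<\sigma_n$.*

a) *For suitable $\delta,\theta$ depending only on $(\alpha,\sigma)$, the schedule above is whp a successful annealing sequence of length $n$.*

b) *Fix $L$ and any deterministic $L$-bounded costs $(Q_j,R_j)$. Whp, no choice of discount factors in $[1/L,1]$ gives a successful sequence of length less than $n$.*

c) *There are $\delta_0,C>0$, independent of $d$, such that a) remains true when each $K_j$ is any gain with cost within $\delta_0$ of optimal. Each problem then starts from cost at most $Cd$.*

By part c) and the convergence theorem of Fazel et al. (2018), the schedule takes polynomially many policy gradient steps.

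*Proof.* We prove a) and b) here, and c) in Appendix C. Apply Proposition 2.1 conditionally on $B$. Write $\rho_j=\rho(A+BK_j)/\sigma$ and $s_j=1/(\sigma\sqrt{\gamma_j})$. The annealing condition is $s_j>\rho_{j-1}$, and $\rho_0\to1$.

For a), note that $s_j>r_{j-1}$ and $s_j\to r_{j-1}$ as $\delta\to0$. Thus $\gamma_j<1$ for $j\le n$, and we can choose $\delta$ so that $s_{n+1}<1/\sigma$. For small $\theta$, Propositions 2.1 and 2.3c) give $\rho_j<s_{j+1}$ whp for every $0\le j\le n$. The sequence is therefore admissible and successful.

For b), Propositions 2.1 and 2.3a,b) give, simultaneously for all admissible discount factors,
$$\rho_j\ge T_\alpha(s_j)-o(1)\ge T_\alpha(\rho_{j-1})-o(1),$$
where the errors tend to zero in probability. By induction, $\rho_j\ge r_j-o(1)$. For $j<n$ we have $r_j>1/\sigma$, so whp $K_j$ does not stabilize. ∎

The first thresholds, evaluated from (2.4), are as follows.

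| $\alpha$ | $\sigma_1$ | $\sigma_2$ | $\sigma_3$ |
|---|---|---|---|
| $1/100$ | 1.08 | 1.15 | 1.22 |
| $1/4$ | 1.62 | 2.71 | 5.68 |
| $1/2$ | 2.29 | 6.59 | 44.9 |

**Corollary 2.4.** *Let $N(\alpha,\sigma)=\min\{n:\sigma_n>\sigma\}$.*

a) *$N=1$ if and only if $(\sigma-1/\sigma)^2<2\alpha/(1-\sqrt\alpha)$.*

b) *For fixed $\sigma$, we have $\sqrt\alpha\,N\to2(1-1/\sigma)$ as $\alpha\to0$.*

c) *For $\sigma\ge3$, we have $N\le3/\sqrt\alpha+\lceil\log_2\log_3\sigma\rceil$.*

## 3 Stabilizing with Costs Adapted to the Actuators

We now allow the costs to depend on $B$, though not on $A$. They must still be $L$-bounded for some fixed $L$.

The best costs place almost no weight on the inputs or on the directly actuated states. Those $\alpha d$ states then act as free inputs for the other $\beta d$ states, which explains the ratio $\alpha/\beta$ below.

**Theorem 2 (Costs Adapted to the Actuators).**

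a) *If $\alpha\ge1/2$, then for every $\sigma$ there are costs depending on $B$ for which one problem succeeds whp.*

b) *If $\alpha<1/2$, define*
$$\tilde T(r)=\sqrt\beta\;T_{\alpha/\beta}\big(r/\sqrt\beta\big),\qquad \tilde\sigma_n=1/\tilde T^{n}(1),$$
*where $\tilde T^n$ is the $n$th iterate. For $\tilde\sigma_{n-1}<\sigma<\tilde\sigma_n$, suitable costs give a successful sequence of length $n$ whp. The conclusion of Theorem 1b) holds for this $n$ and any $L$-bounded costs depending on $B$.*

c) *As $\alpha\to0$, this length is again asymptotic to $2(1-1/\sigma)/\sqrt\alpha$.*

The proof is in Appendix B.3.

## 4 Discussion

For Gaussian systems, discount annealing is necessary beyond an explicit level of instability. The shortest schedule is determined by two numbers, $\sigma$ and $\alpha$.

The lower bounds have three restrictions. They concern exact solutions of the intermediate problems. They keep the costs well conditioned and the discount factors bounded away from zero as $d$ grows. They also require costs that are independent of $A$. We have not proved that the thresholds persist for non-Gaussian entries, and our arguments do not cover a fixed number of inputs.

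## A Deferred Proofs for the Closed-Loop Radius

In this appendix, $Q$ and $G$ are deterministic and satisfy (2.1). Positive constants $c,C$ depend only on $L$ and on any accuracy parameters that have been fixed. We take $d$ sufficiently large.

### A.1 Solving the scalar equations

**Lemma A.1.** *For $0\le r\le L$, equations (2.2) have a positive solution. Every positive solution satisfies $r^2m_0<1$ and $c\le p,q,m_0,m_1,m_2,\kappa^2\le C$.*

*Proof.* Fix $0<q\le2L$. For all $p>0$,
$$M_1\succeq cI,\qquad \frac{c\,U}{1+p}\preceq M_2\preceq\min\{L,1/p\}I.$$
The quantity $\langle M_1\rangle/p=\langle(pU+r^2pV^{-1})^{-1}\rangle$ decreases strictly from $\infty$ to $0$ as $p$ increases. So the first equation in (2.2) determines a continuous function $p(q)$.

Taking traces in
$$UM_1=I-r^2W=M_2V \tag{A.1}$$
gives, at $p=p(q)$,
$$p\big(\langle M_2\rangle-q\big)=\langle GM_1\rangle-\langle QM_2\rangle\ge c-L/p.$$
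If $\langle M_2\rangle\le q$, this forces $p\le C$, and then $q\ge\langle M_2\rangle\ge c$. Hence $\langle M_2\rangle>q$ for small $q$. The reverse inequality holds at $q=2L$, so a solution exists.

Every solution has $q\le L$. The same estimates therefore bound $p$ and $q$ above and below, and with them $m_0,m_1,m_2$.

Finally, take traces in
$$M_1=M_1UM_1+r^2W^\top VW,\qquad M_2=M_2VM_2+r^2WUW^\top$$
to obtain
$$(1-r^2m_0)p\ge qm_1,\qquad (1-r^2m_0)q\ge(p+1/L)m_2.$$
These give $r^2m_0<1$, and their product gives $\kappa^2\ge c$. Also $\kappa^2\le 1/m_0\le C$. ∎

### A.2 Relating the closed loop to a Gaussian matrix

For complex $z,w$ with $zw=r^2$, define
$$H(z,w)=\begin{pmatrix}G&X-z\\X^\top-w&-Q\end{pmatrix}.$$
For $r>0$, let $P$ be the optimal value matrix, and put $Y=P/r^2$ and $F=(A+BK_\gamma)/\sigma$. The Riccati relations are
$$K_\gamma=-\gamma R^{-1}B^\top P(A+BK_\gamma),\qquad P=Q+\gamma A^\top P(A+BK_\gamma).$$
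They give $X=(I+GY)F$ and $r^2Y=Q+X^\top YF$. Direct multiplication yields the classical factorization
$$\begin{pmatrix}I&0\\-wY&I\end{pmatrix}H(z,w)\begin{pmatrix}I&-YF\\0&I\end{pmatrix}
=\begin{pmatrix}G&F-z\\(F^\top-w)(I+YG)&0\end{pmatrix}. \tag{A.2}$$

Write $H(v)=H(rv,r/v)$, and let $r\mu_1,\dots,r\mu_d$ be the eigenvalues of $F$. Then $|\mu_i|<1$, and
$$\det H(v)=\mathrm{const}\cdot\prod_i(1-\mu_iv)(1-\mu_i/v),\qquad \mathrm{const}\ne0. \tag{A.3}$$

### A.3 Estimating the inverse

Let $l_{ij}$ be the creation operators on the full Fock space over $\mathbb C^{d^2}$, with vacuum $\Omega$ and vacuum state $\tau$. They are isometries with orthogonal ranges, and $l_{ij}^*\Omega=0$. The operators $l_{ij}+l_{ij}^*$ form a free semicircular family. If $Z$ is affine in the entries of $X$, let $Z_{\rm fr}$ be obtained by replacing $X_{ij}$ with $d^{-1/2}(l_{ij}+l_{ij}^*)$.

We use the following special case of Theorems 2.1 and 2.8 of Bandeira, Boedihardjo and van Handel (2023).

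**Fact A.2.** *Let such a $Z$ be Hermitian of size $O(d)$. Suppose that $\|\mathbb E(Z-\mathbb EZ)^2\|\le C$ and that the covariance matrix of its entries has norm at most $C/d$. With probability at least $1-e^{-s^2}$, every eigenvalue of $Z$ is within*
$$C\big(d^{-1/4}\log^{3/4}d+s\,d^{-1/2}\big)$$
*of the spectrum of $Z_{\rm fr}$. Moreover, for $y>0$,*
$$\big\|\mathbb E(iy-Z)^{-1}-(\mathrm{id}\otimes\tau)(iy-Z_{\rm fr})^{-1}\big\|\le C/(dy^5).$$

The hypotheses hold for the Hermitian dilation $\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}$ of any $Z$ whose random part consists of a bounded number of blocks equal to $X$ or $X^\top$.

Fix a small $\eta>0$. Call $(z,w)$ *admissible* if $zw=r^2$ and $\big||z|-|w|\big|\le e^{-\eta}\kappa$.

**Lemma A.3.** *For $0\le r\le L$ and each admissible pair, $\|H_{\rm fr}(z,w)^{-1}\|\le C$. With probability at least $1-e^{-cd}$, also $\|H(z,w)^{-1}\|\le C$.*

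*Proof.* We have $H_{\rm fr}=\mathbb EH+\ell+\ell^*$, where
$$\ell=d^{-1/2}\sum_{i,j}\begin{pmatrix}0&e_ie_j^\top\\e_je_i^\top&0\end{pmatrix}\otimes l_{ij}.$$
For a matrix $b$ with $d\times d$ blocks $b_{ij}$,
$$\ell^*b\ell=\mathcal E(b)+\frac1d\begin{pmatrix}0&b_{21}^\top\\b_{12}^\top&0\end{pmatrix},\qquad
\mathcal E(b)=\mathrm{diag}\big(\langle b_{22}\rangle I,\langle b_{11}\rangle I\big).$$
Set
$$M=M(z,w)=\begin{pmatrix}U&-z\\-w&-V\end{pmatrix}^{-1}=\begin{pmatrix}M_1&-zW^\top\\-wW&-M_2\end{pmatrix}.$$
Equations (2.2) say that $M^{-1}+\mathcal E(M)=\mathbb EH$. Hence, in operator norm,
$$H_{\rm fr}=(1+\ell^*M)M^{-1}(1+M\ell)+O(1/d). \tag{A.4}$$

For a second pair $(z',w')$, write $M'=M(z',w')$ and define
$$\Phi_d(b)=\ell^*M'^*bM\ell,\qquad \Phi(b)=\mathcal E(M'^*bM).$$
Then $\|\Phi_d-\Phi\|\le C/d$. The range of $\Phi$ lies in the space of matrices $\mathrm{diag}(b_1I,b_2I)$, on which $\Phi$ acts by
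$$\Phi=\begin{pmatrix}m_0z\bar z'&m_2\\m_1&m_0w\bar w'\end{pmatrix}. \tag{A.5}$$

Take $(z',w')=(z,w)$. Then (A.5) has nonnegative entries and real eigenvalues, and
$$\det(I-\Phi)=m_0\big(\kappa^2-(|z|-|w|)^2\big)\ge c.$$
The diagonal entries of $I-\Phi$ have positive product. They cannot both be negative, because $m_0|zw|<1$. So $I-\Phi$ has trace in $(0,2]$, and both of its eigenvalues are at least $c/2$. Thus $\rho(\Phi)\le1-c/2$.

Since (A.5) is a bounded $2\times2$ matrix, $\|\Phi^k\|\le1/4$ for some $k\le C$. Then $\|\Phi_d^k\|\le1/2$. As $\|(M\ell)^k\|^2=\|\Phi_d^k(I)\|$, the Neumann series for $(1+M\ell)^{-1}$ converges and has norm at most $C$.

The same holds for $1+\ell^*M$, by taking adjoints and using $M^*=M(\bar w,\bar z)$. Now (A.4) proves the first claim. The second follows from Fact A.2, applied to the dilation of $H$ with $s=c\sqrt d$. ∎

From now on let $r\in[1/L,L]$. Put $\lambda=\hat\rho/r$ and $a=r^2m_0$. Then $\lambda\in[c,1-c]$ and $\kappa=r(\lambda^{-1}-\lambda)$. The pair $(rv,r/v)$ is admissible for every $v$ in the annulus
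$$\mathcal A=\{v:\lambda e^\eta\le|v|\le(\lambda e^\eta)^{-1}\}.$$
Let $S(v)$ be the upper right block of $H(v)^{-1}$.

**Lemma A.4.** *With probability at least $1-Ce^{-cd}$, we have $\|X\|\le3$ and $\|H(v)^{-1}\|\le C$ on $\mathcal A$, and the Laurent coefficients of $S(v)=\sum_kS_kv^k$ satisfy*
$$\langle S_j^*S_k\rangle=\psi_k\mathbf 1_{j=k}+O\big(d^{-1/6}(\lambda e^\eta)^{|j|+|k|}\big). \tag{A.6}$$
*Here the $\psi_k$ are deterministic, and $\psi_k+\psi_{-k}\ge\lambda^{2k}$ for $k\ge1$.*

*Proof.* Let $v,v'\in\mathcal A$, $\xi=v\bar v'$ and $E=\mathrm{diag}(I,0)$. The lower right block of $(H(v')^*)^{-1}EH(v)^{-1}$ is $S(v')^*S(v)$.

**The free value.** On vectors $x\otimes\Omega$, the inverse of the product in (A.4) acts as $\sum_{k\ge0}(-M\ell)^kM$. Different powers have different Fock degrees, so
$$(\mathrm{id}\otimes\tau)\big[(H_{\rm fr}(v')^*)^{-1}EH_{\rm fr}(v)^{-1}\big]=\sum_{k\ge0}M'^*\Phi_d^k(E)M+O(1/d).$$
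The moduli of the entries in (A.5) are those obtained by replacing both $v$ and $v'$ with $\sqrt{|vv'|}\in\mathcal A$. The series therefore converges geometrically, and replacing $\Phi_d$ with $\Phi$ costs $O(1/d)$. Up to that error, the normalized trace of the lower right block is
$$\Psi(\xi)=\big((I-\Phi)^{-1}\big)_{11}-1=\frac{1-a/\xi}{a(\lambda^2+\lambda^{-2}-\xi-\xi^{-1})}-1.$$

Write $\Psi=\sum_k\psi_k\xi^k$ on $\lambda^2<|\xi|<\lambda^{-2}$. The expansion
$$\frac1{\lambda^2+\lambda^{-2}-\xi-\xi^{-1}}=\frac{\sum_k\lambda^{2|k|}\xi^k}{\lambda^{-2}-\lambda^2}$$
gives, for $k\ge1$,
$$\psi_{\pm k}=\lambda^{2k}\,\frac{1-a\lambda^{\pm2}}{a(\lambda^{-2}-\lambda^2)}.$$
By (2.3), $(1-a\lambda^2)(1-a\lambda^{-2})=m_1m_2>0$, so $a<\lambda^2$. Therefore $\psi_{-k}>0$ and $\psi_k\ge\lambda^{2k}$.

**The Gaussian value.** Let $Z$ be the Hermitian dilation of
$$\begin{pmatrix}H(v')^*&-E\\0&H(v)\end{pmatrix}.$$
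Then $S(v')^*S(v)$ is a block of $Z^{-1}$. By Lemma A.3, both $Z_{\rm fr}^{-1}$ and $Z^{-1}$ have norm at most $C$, except with probability $Ce^{-cd}$.

Take $y=d^{-1/6}$. Replacing these inverses with $(Z_{\rm fr}-iy)^{-1}$ and $(Z-iy)^{-1}$ costs $O(y)$, and the error in Fact A.2 is also $O(y)$. The normalized trace of a block of $(Z-iy)^{-1}$ is $C/(dy^2)$-Lipschitz in the standard Gaussian entries. By Gaussian concentration, it is within $y$ of its mean except with probability $2e^{-cd}$. Thus
$$\langle S(v')^*S(v)\rangle=\Psi(v\bar v')+O(d^{-1/6}).$$

A net of mesh $1/d$ and the resolvent identity make this estimate and the inverse bound uniform on $\mathcal A$. To obtain (A.6), extract Laurent coefficients, using the outer circle for positive indices and the inner circle otherwise. The bound on $\|X\|$ is standard. ∎

### A.4 Locating the outermost eigenvalue: Proof of Proposition 2.1

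Fix $r$ and a small $\varepsilon>0$. Set
$$\eta=\varepsilon/4000,\qquad t=\lceil40\varepsilon^{-1}\log d\rceil,$$
so that $e^{\eta(t+1)}\le Cd^{1/100}$. Call $X$ *good* if it satisfies the conclusions of Lemma A.4. We show that, except with probability $Cd^{-49}$,
$$\lambda e^{-\varepsilon}<\max_i|\mu_i(r')|<\lambda e^{\varepsilon}\qquad\text{whenever }|r'-r|\le d^{-40}. \tag{A.7}$$

**Upper bound.** If $X$ is good, then $H(v)^{-1}$ stays bounded on $\mathcal A$ in a neighborhood of $(X,r)$ of radius $c$. By (A.3), no $\mu_i(r')$ lies in $\mathcal A$. Since $|\mu_i(r')|<1$, the upper bound follows.

**Two power sums.** If the lower bound fails, high power sums of the $\mu_i$ are very small. We show that they vary too quickly with $X$ for this to be likely. Using two of them leaves room for a union bound over $r$.

Wherever $H$ is invertible on the unit circle, define the smooth real functions
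$$h_k(X,r')=\frac{\lambda^{-k}}{2\pi i}\oint_{|v|=1}v^k\,\mathrm{tr}\big(H(v)^{-1}\partial_vH(v)\big)\,dv,\qquad h=(h_t,h_{t+1}).$$
Here $H$ is formed with $r'$, while $\lambda$ stays fixed. By (A.3), $h_k=\lambda^{-k}\sum_i\mu_i(r')^k$ whenever $(A,B)$ is controllable.

Let $X$ be good, and move the contour to $|v|=\lambda e^\eta$. Throughout the neighborhood above, the first and second derivatives of $h$ in $(X,r')$ have norm at most $Cd\,e^{\eta(t+1)}\le d^2$. Here we use the Frobenius norm on $X$.

Since $H(v)^\top=H(1/v)$, we have $\nabla_X\log\det H(v)=S(v)+S(1/v)$. Integration by parts gives, at $r'=r$,
$$\nabla_Xh_k=-k\lambda^{-k}(S_k+S_{-k}).$$
By (A.6), for $j,k\in\{t,t+1\}$,
$$\frac{\mathrm{tr}\big[(\nabla_Xh_j)^\top\nabla_Xh_k\big]}{jkd}=\frac{\psi_k+\psi_{-k}}{\lambda^{2k}}\mathbf 1_{j=k}+O(d^{-1/6+1/50}).$$
The Gram matrix of the two gradients is therefore at least $I$.

By the Cauchy–Binet formula, some pair of entries of $X$ gives a $2\times2$ Jacobian with determinant of modulus at least $d^{-2}$. Its least singular value is at least $d^{-4}$.

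**Anti-concentration.** If $X$ is good and the lower bound in (A.7) fails, then
$$\|h(X,r)\|\le2d\,e^{-\varepsilon t}+d^2d^{-40}\le d^{-37}. \tag{A.8}$$

Fix a pair of entries and condition on all the others. Let $\mathcal B\subset[-3,3]^2$ be the set of values of the pair for which $X$ is good, (A.8) holds, and this pair's Jacobian has least singular value at least $d^{-4}$. If $y,y'\in\mathcal B$ and $\|y-y'\|\le d^{-6}$, Taylor's theorem gives
$$2d^{-37}\ge d^{-4}\|y-y'\|-\tfrac12d^2\|y-y'\|^2\ge\tfrac12d^{-4}\|y-y'\|.$$
So $\|y-y'\|\le4d^{-33}$.

Covering $[-3,3]^2$ with $Cd^{12}$ squares of diameter $d^{-6}$ shows that $\mathcal B$ has area at most $Cd^{-54}$. The pair has density at most $d$, and there are at most $d^4$ pairs. This proves (A.7) with failure probability $Cd^{-49}$.

**Uniformity.** Suppose $|r-r'|\le d^{-40}$. The events (A.7) centered at $r$ and at $r'$ intersect. Hence the deterministic numbers $\hat\rho(r)$ and $\hat\rho(r')$ differ by $O(L\varepsilon)$, whichever solutions of (2.2) define them. A union bound over a net of $O(d^{40})$ values of $r$, followed by a rescaling of $\varepsilon$, completes the proof. ∎

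## B Deferred Proofs for the Choice of Costs

In finite-dimensional formulas we write $\alpha$ for $d_u/d$. Replacing this ratio with its limit changes the resulting bounds by $o(1)$. By (2.3), minimizing $\hat\rho$ amounts to maximizing $\kappa$.

### B.1 Reducing to one variable

Let $\Pi$ be the orthogonal projection onto $\ker B^\top$, and let $\Pi^\perp=I-\Pi$. Define
$$\omega=\frac{\langle\Pi M_2\rangle}{\beta q},\qquad \nu=\frac{\langle\Pi^\perp M_2\rangle}{\alpha q},\qquad \chi=1-r^2\omega.$$
At a solution of (2.2), $\beta\omega+\alpha\nu=1$.

The identities $U\Pi=q\Pi$, $M_2=WU$ and (A.1) give
$$\langle\Pi W\rangle=\beta\omega,\qquad q\langle\Pi M_1\rangle=\beta\chi.$$
In particular, $\omega,\nu,\chi>0$. Applying Cauchy–Schwarz to the diagonal blocks yields
$$m_0\ge\beta\omega^2,\qquad q^2m_1\ge\beta\chi^2,\qquad m_2/q^2\ge\beta\omega^2+\alpha\nu^2. \tag{B.1}$$

Put $f=\alpha\nu/\omega$, so that $\omega=1/(f+\beta)$, and define
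$$g(f)=\chi f=f\Big(1-\frac{r^2}{f+\beta}\Big).$$
We have $0<1-r^2m_0\le1-r^2\beta\omega^2=\omega(f+\beta\chi)$, and the numerator in (2.3) is positive. Substituting (B.1) therefore gives
$$\kappa^2\le\frac{(f+\beta\chi)^2-\beta\chi^2(\beta+f^2/\alpha)}{\beta}
=\alpha+\frac{f^2}\beta-\frac{(g(f)-\alpha)^2}\alpha=:\Lambda(f). \tag{B.2}$$
Equality holds if it holds in (B.1). It remains to find which values of $f$ the costs can produce.

### B.2 Costs chosen in advance: Proof of Proposition 2.3

**Part a).** The first equation in (2.4) reads
$$r^2=f+1-2\alpha-\alpha\beta/f,$$
so $0<df/d(r^2)<1$. With $k=\sqrt{\alpha+f^2/\beta}$, it follows that $0<dk/d(r^2)<1/\sqrt\beta$.

Clearly $T<r$. Also $\beta+k\sqrt\beta>\beta+f>r^2$, so $T<\sqrt\beta$. Differentiating the second equation in (2.4) gives
$$(2T+k)\frac{dT}{d(r^2)}=1-T\frac{dk}{d(r^2)}>0.$$

**Part b).** We show that $g(f)\le\alpha+o(1)$ by differentiating along rotations, as in Pastur and Vasilchuk (2000).

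The law of $G$ is orthogonally invariant. We may therefore write $G=O\Delta O^\top$, with $\Delta$ diagonal and $O$ independent and uniform on $SO(d)$. Condition on a $\Delta$ for which (2.1) holds. Fix $(p,q,r)$ in the compact range given by Lemma A.1, without imposing (2.2), and set
$$\Gamma=O^\top M_2O/q=(qO^\top VO+D)^{-1},\qquad D=r^2q(\Delta+qI)^{-1}.$$
Let $i$ index a zero entry of $\Delta$ and $j$ a nonzero entry. Then $D_{ii}=r^2$ and $D_{jj}\ge0$. The averages of $\Gamma_{ii}$ and $\Gamma_{jj}$ over such indices are $\omega$ and $\nu$.

Replace $O$ with $Oe^{-s\Xi}$, where $\Xi=e_ie_j^\top-e_je_i^\top$. The derivative of $\Gamma$ at $s=0$ is
$$\Xi\Gamma-\Gamma\Xi+\Gamma(\Xi D-D\Xi)\Gamma,$$
and it has mean zero by invariance. Its $(i,j)$ entry gives
$$\mathbb E[\Gamma_{jj}-\Gamma_{ii}]=(r^2-D_{jj})\,\mathbb E[\Gamma_{ii}\Gamma_{jj}+\Gamma_{ij}^2]\le r^2\,\mathbb E[\Gamma_{ii}\Gamma_{jj}+\Gamma_{ij}^2].$$
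Averaging over $i,j$ and using $\|\Gamma\|\le C$, we obtain $\mathbb E[\chi\nu-\omega]\le C/d$.

The function $\chi\nu-\omega$ is $C/\sqrt d$-Lipschitz in $O$ and $C$-Lipschitz in $(p,q,r)$. Concentration on $SO(d)$ and a finite net give $\chi\nu-\omega\le o(1)$ in probability, uniformly in $(p,q,r)$. This holds in particular at every solution of (2.2), where $\omega\ge c$ and hence
$$g(f)=\alpha\chi\nu/\omega\le\alpha+o(1).$$

The inequality $g(f)\le\alpha$ is equivalent to $f^2+(1-2\alpha-r^2)f-\alpha\beta\le0$. Thus $f\le f_\star+o(1)$, where $f_\star$ is the root in (2.4). By (B.2), $\kappa^2\le\alpha+f_\star^2/\beta+o(1)$, which proves b).

**Part c).** Here the implied constants do not depend on $\theta$. Whp, the nonzero eigenvalues of $G$ are at least $c/\theta$. Since $V=(1+p)I$, all the matrices commute. Put $y=q(1+p)$. From $M_2\preceq V^{-1}$ we get $q\le y\le1$.

On the range of $\Pi$,
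$$W=M_2/q=\omega=\frac1{y+r^2},\qquad qM_1=\chi=y\omega.$$
On its complement,
$$W=O(\theta),\qquad M_1=O(\theta),\qquad yM_2/q=I+O(\theta).$$
Hence $y\nu=1+O(\theta)$. As $\alpha\nu\le1$, we also have $y\ge\alpha/2$ for small $\theta$.

The inequalities (B.1) are therefore equalities up to $O(\theta)$, and $g(f)=\alpha y\nu=\alpha+O(\theta)$. It follows that $f=f_\star+O(\theta)$ and $\kappa^2=\alpha+f_\star^2/\beta+O(\theta)$. ∎

### B.3 Costs adapted to the actuators: Proof of Theorem 2

**A constraint on all costs.** The inequality $M_2\preceq I/p$ gives $\nu\le1/(pq)$. Also $pq=q\langle M_1\rangle\ge\beta\chi$. Hence $\beta\chi\nu\le1$, or equivalently
$$\beta g(f)\le\alpha(f+\beta). \tag{B.3}$$

**Attaining the bound.** Conversely, fix $r$ and any $f>0$ for which $g(f)>0$ and (B.3) is strict. Define $\omega=1/(f+\beta)$, $\nu=f\omega/\alpha$ and $\chi=1-r^2\omega$. Take
$$R=\theta I,\qquad q=1,\qquad V=\omega^{-1}\Pi+\nu^{-1}\Pi^\perp-r^2(G+I)^{-1}.$$
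Then $M_2=\omega\Pi+\nu\Pi^\perp$, so $\langle M_2\rangle=q$. Whp,
$$V=(\chi/\omega)\Pi+\nu^{-1}\Pi^\perp+O(\theta),\qquad W=\omega\Pi+O(\theta),\qquad M_1=\chi\Pi+O(\theta).$$
Set $p=\langle M_1\rangle=\beta\chi+O(\theta)$ and
$$Q=V-pI=g(f)\,\Pi+(\nu^{-1}-\beta\chi)\,\Pi^\perp+O(\theta).$$
For small fixed $\theta$, these costs are $L$-bounded for some $L$ independent of $d$. They satisfy (2.2) by construction, and $\kappa^2=\Lambda(f)+O(\theta)$.

**Part a).** If $\alpha\ge\beta$, all large $f$ satisfy the conditions of the construction. For such $f$ we have $\alpha\le g(f)\le f$, so
$$\Lambda(f)\ge\frac{f^2-(f-\alpha)^2}\alpha\to\infty\qquad(f\to\infty).$$
Take $r=2$, so that the zero gain has finite cost whp. Choose $f$ large enough that $\hat\rho\le4/\kappa<1/(2\sigma)$, and apply Proposition 2.1.

**Part b).** If $\alpha<\beta$, then (B.3) says that $f\le\tilde f$, the positive root of
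$$(\beta-\alpha)f^2+\beta(\beta-2\alpha-r^2)f-\alpha\beta^2=0. \tag{B.4}$$
Wherever $f>0$ and $g(f)>0$, we have $g'(f)=1-r^2\beta/(f+\beta)^2\in(0,1)$. Together with (B.3), this gives
$$\Lambda'(f)=\frac{2f}\beta-\frac{2(g-\alpha)g'}\alpha\ge0.$$
So the supremum of $\kappa^2$ over all costs is
$$\Lambda(\tilde f)=\alpha+(\beta-\alpha)\tilde f^2/\beta^2,$$
and the construction above approaches it.

The substitution $f'=(\beta-\alpha)\tilde f/\beta^2$ turns (B.4) into the first equation of (2.4), with parameters $\alpha'=\alpha/\beta$ and $r'=r/\sqrt\beta$. It also gives
$$\Lambda(\tilde f)=\beta\Big(\alpha'+\frac{f'^2}{1-\alpha'}\Big).$$
The infimum of $\hat\rho(r)$ is therefore $\tilde T(r)$. This map is continuous and increasing by Proposition 2.3a). The proof of Theorem 1a,b) now applies with $\tilde T$ in place of $T_\alpha$, using the constructed costs at each stage.

**Part c).** Since $T_{\alpha'}(1/\sqrt\beta)<1<1/\sqrt\beta$, monotonicity gives
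$$T_{\alpha'}^n(1)\le\tilde T^n(1)/\sqrt\beta\le T_{\alpha'}^{n-1}(1).$$
The length is thus within one of $N(\alpha/\beta,\sigma\sqrt\beta)$. Apply Corollary 2.4b) and the monotonicity of $N$ in $\sigma$. ∎

### B.4 Iterating the recursion: Proof of Corollary 2.4

Write $k(r)=\sqrt{\alpha+f^2/\beta}$, with $f$ as in (2.4).

**Part a).** At $r=1$ we have $f=\alpha+\sqrt\alpha$, so $k^2=2\alpha/(1-\sqrt\alpha)$. The second equation in (2.4) reads $\sigma_1-1/\sigma_1=k$.

**Part b).** Each step satisfies
$$r_{j-1}-r_j=k(r_{j-1})\,\frac{r_j}{r_{j-1}+r_j}.$$
For $r\le1$ and $\alpha\le1/4$, we have $\sqrt\alpha\le k(r)\le k(1)\le2\sqrt\alpha$. Steps starting in $[1/\sigma,1]$ therefore have length $(1+o(1))k/2$.

Equation (2.4) gives $f\le\alpha/(1-r^2)$ for $r<1$. Hence $k=(1+o(1))\sqrt\alpha$ uniformly on $r\le1-\delta$. Crossing $[1-\delta,1]$ takes $O(1+\delta/\sqrt\alpha)$ steps, and crossing the rest takes $(2+o(1))(1-\delta-1/\sigma)/\sqrt\alpha$. Let $\delta\to0$.

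**Part c).** Since $k\ge\sqrt\alpha$, the numbers $u_j=r_j/\sqrt\alpha$ satisfy $u_j^2+u_j\le u_{j-1}^2$. If $u_j\ge1/3$, this implies $u_{j-1}\ge u_j+1/3$. Hence $u_j<1/3$ at $j=\lfloor3/\sqrt\alpha\rfloor$. After $m$ further steps, $r_{j+m}\le u_{j+m}<3^{-2^m}$. Take $m=\lceil\log_2\log_3\sigma\rceil$. ∎

## C Allowing Inexact Solutions: Proof of Theorem 1c)

Constants now depend only on $(\alpha,\sigma)$.

**Bounding the value matrices.** The pairs $(z,\bar z)$ with $|z|\le4$ are admissible, with $r=|z|$ and $L\ge4$. Lemma A.3 and a finite net bound $H(z,\bar z)^{-1}$ uniformly on this disc, whp. Applying $H(z,\bar z)$ to vectors $(y,0)$ gives
$$\|B^\top y\|+\|(X^\top-w)y\|\ge c\|y\|\qquad\text{for all }y\in\mathbb C^d,\ w\in\mathbb C. \tag{C.1}$$
The case $|w|>4$ follows from $\|X\|\le3$.

We claim that there is an $m$, depending only on $c$, such that every pair with $\|X\|,\|B\|\le3$ that satisfies (C.1) also satisfies
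$$\sum_{k<m}\|B^\top(X^\top)^ky\|\ge\|y\|/m. \tag{C.2}$$
This is a form of the operator Hautus test (compare Takahashi, 1984), and we include a proof.

Suppose the claim fails. For each $m$, choose a counterexample $(X_m,B_m,y_m)$ with $\|y_m\|=1$. Let the matrices act termwise on bounded sequences of vectors modulo null sequences, with the $\limsup$ norm. Inequality (C.1) holds in this Banach space. The closed subspace $\bigcap_k\ker B^\top(X^\top)^k$ is invariant under $X^\top$ and contains the nonzero element $(y_m)$. The restriction of $X^\top$ to this subspace has an approximate eigenvalue, which contradicts (C.1).

By (C.2), every unit state can be driven to zero in $m$ steps with bounded inputs. Thus whp $\|P\|\le C$ for each problem in the schedule, and the optimal gains are also bounded.

**Perturbing the gains.** Choose $\theta$ and $\eta$ small enough that whp
$$e^\eta\hat\rho(s_j)\le s_{j+1}-\delta/2\qquad(1\le j\le n).$$
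By (A.2), Lemma A.4 and the bound on $P$, the spectrum of $F$ at stage $j$ lies inside the circle $|z|=e^\eta\hat\rho(s_j)$, and $\|(F-z)^{-1}\|\le C$ on that circle. The maximum principle extends this bound to the exterior.

Let $\Sigma_K\succeq I$ be the discounted state covariance under $K$. The standard cost-difference identity gives
$$J(K)-J(K_\gamma)=\mathrm{tr}\big[\Sigma_K(K-K_\gamma)^\top(R+\gamma B^\top PB)(K-K_\gamma)\big]\ge\theta\|K-K_\gamma\|_F^2.$$
For a sufficiently small constant $\delta_0$, a Neumann series therefore bounds the resolvent of $(A+BK)/\sigma$ on and outside the same circle, for every $\delta_0$-optimal $K$. Cauchy's formula yields
$$\|(A+BK)^t\|\le C\big(\sigma(s_{j+1}-\delta/2)\big)^t\qquad(t\ge0).$$

The same estimate holds whp for $K=0$ and $j=0$. This follows from submultiplicativity and the bound $\limsup_{d\to\infty}\|X^k\|\le k+1$ for fixed $k$ (Bai and Yin, 1986).

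For $j<n$, summing the geometric series shows that the next problem starts from cost at most $Cd$. For $j=n$, the inequality $s_{n+1}<1/\sigma$ shows that $K$ stabilizes. ∎
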